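# On the best possible acceleration of block iterative methods for the Euler equations linearized at rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how much relaxation and extrapolation can accelerate the block Jacobi and block Gauss–Seidel methods for the two-dimensional isentropic Euler equations, linearized at rest and discretized by the upwind scheme on an $n\times n$ grid. For both methods, the smallest spectral radius $\mathcal E_m$ of a cycle of $m$ steps with arbitrary complex extrapolation parameters satisfies
$$1-\mathcal E_m\asymp\min\{1,\ m/n^2+m^3/n^4\}.$$
Thus the shortest cycle with spectral radius at most $1/2$ has length of order $n^{4/3}$. A lower bound of this order also holds for extrapolated block AOR methods and for red–black parallel multisplittings. GMRES with the block Jacobi preconditioner attains the exponent $4/3$ in norm, up to a logarithmic factor. With constant real parameters, the block AOR method is asymptotically no faster on this problem than the block Gauss–Seidel method.

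## 1. Introduction

We consider the linear system
$$Mw=b,\qquad M=D-L-U, \tag{1.1}$$
obtained from the upwind discretization of $A\partial_xw+B\partial_yw=f$ on an $n\times n$ grid, $n\ge2$. Here $A=A^+-A^-$ and $B=B^+-B^-$, where $A^\pm,B^\pm\in\mathbb C^{k\times k}$ are Hermitian positive semidefinite and have a positive definite sum. Let $S$ be the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere. For an $n\times n$ matrix $Z$ write $Z_x=Z\otimes I$ and $Z_y=I\otimes Z$. Then
$$
\begin{aligned}
D&=I\otimes(A^++A^-+B^++B^-),\\
L&=S_x\otimes A^++S_y\otimes B^+,\qquad U=S_x^T\otimes A^-+S_y^T\otimes B^-.
\end{aligned}\tag{1.2}
$$
The isentropic Euler equations, linearized at rest with unit sound speed, give $k=3$ and
$$
A^\pm=\frac12\begin{bmatrix}1&\pm1&0\\ \pm1&1&0\\0&0&0\end{bmatrix},\qquad
B^\pm=\frac12\begin{bmatrix}1&0&\pm1\\0&0&0\\ \pm1&0&1\end{bmatrix}.\tag{1.3}
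$$

Elsner and Mehrmann [7] and Nabben [13] studied the convergence of block iterations for matrices of the form (1.2). Zhang, Luo and Xu [19, Section 4] considered parallel multisplitting methods for them. Their convergence statements assume $0\le\gamma\le\omega\le1$ and $\omega>0$, and their extrapolated methods use one constant parameter. In their experiments no pair $(\gamma,\omega)$ did better than $(1,1)$. We ask how much can be gained by removing these restrictions on the parameters. No result of [19] is used in the proofs.

The block AOR (BAOR) method [9] has the iteration matrix
$$\mathcal L(\gamma,\omega)=I-\omega(D-\gamma L)^{-1}M,\qquad \gamma,\omega\in\mathbb R.$$
The block Jacobi and block Gauss–Seidel matrices are $J=\mathcal L(0,1)$ and $G=\mathcal L(1,1)$. Given splittings $M=D-L_s-U_s$ and nonnegative diagonal weights with $\sum_sE_s=I$, the parallel method has the iteration matrix
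$$I-\sum_s\omega_sE_s(D-\gamma_sL_s)^{-1}M.\tag{1.4}$$

If $m$ steps of a method with iteration matrix $T$ are extrapolated with parameters $\tau_1,\dots,\tau_m\in\mathbb C$, the error is multiplied by $\prod_i((1-\tau_i)I+\tau_iT)$. These products are exactly the matrices $q(T)$ with $q\in\mathcal P_m$, the set of polynomials of degree at most $m$ with $q(1)=1$. Semi-iterative and Krylov methods also have this form. We put
$$\mathcal E_m(T)=\min_{q\in\mathcal P_m}\rho(q(T)).$$

For the five-point Laplacian, both overrelaxation and Chebyshev extrapolation reduce the number of steps from order $n^2$ to order $n$ [16, 18]. We show that the Jacobi matrix of (1.3) has exactly the same spectral radius as that of the Laplacian. Nevertheless, constant parameters gain asymptotically nothing over $G$, and the best extrapolation of $J$ or $G$ needs order $n^{4/3}$ steps.

The reason is a family of acoustic eigenvalues close to the unit circle. About $n^2\ell^2$ of them lie within distance $\ell$ of $1$, and a polynomial of degree $m$ can spend about $m\ell$ zeros there. It can therefore remove them up to $\ell\approx m/n^2$, and Chebyshev acceleration is available only on a real interval of that length. Section 3 turns this picture into matching bounds.

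The closest quantitative analysis for Euler matrices known to us is that of Reusken [15], which treats Gauss–Seidel preconditioners in one dimension. The theory of optimal semi-iterative methods [10, 16] starts from a fixed set containing the spectrum, and it is classical that a disc centred at $0$ permits no acceleration. That theory does not account for the removal of individual eigenvalues, an effect analysed for conjugate gradients by Beckermann and Kuijlaars [1]. A different fractional exponent, $3/2$, occurs in the convergence estimate of Wathen, Fischer and Silvester [17] for the Stokes problem. Recent lower bounds for linear solvers [3, 5] concern worst cases over general classes of matrices. We know of no earlier matching bounds for the matrices (1.2)–(1.3).

Section 2 collects notation and algebraic facts. Section 3 proves the matching bounds. Section 4 applies them to BAOR, parallel multisplitting and Krylov methods. Examples follow in Section 5 and conclusions in Section 6.

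## 2. Preliminaries

We write $\sigma(T)$ for the spectrum, $\rho(T)$ for the spectral radius and $|\cdot|$ for the Euclidean norm. The inner product $\langle w,w'\rangle=w'^HDw$ induces the vector and operator norms $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. The relation $X\asymp Y$ means $cY\le X\le CY$. Put
$$\theta_j=\frac{j\pi}{n+1},\qquad \rho_n=\cos\theta_1.$$

The first lemma is standard. Its second part is the relation for consistently ordered matrices [9, 18].

**Lemma 2.1.** *The following hold for every matrix (1.2).*

(i) $|\langle Jw,w\rangle|\le\rho_n\|w\|^2$ *for all $w$.*

(ii) *$\sigma(J)=-\sigma(J)$, and the eigenvalues of $\mathcal L(\gamma,\omega)$ are exactly the numbers $1-\omega\zeta$ with*
$$(1-\zeta)^2=\mu^2(1-\gamma\zeta),\qquad\mu\in\sigma(J).\tag{2.1}$$
*In particular, $\sigma(G)=\{0\}\cup\{\mu^2:\mu\in\sigma(J)\}$.*

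*Proof.* The numerical radius of $S$ is $\rho_n$, so $|w^H(S_x\otimes A^+)w|\le\rho_nw^H(I\otimes A^+)w$. Adding the four inequalities of this kind gives (i).

Scaling the unknowns at the grid point $(i,j)$ by $t^{i+j}$ transforms $(D,L,U)$ into $(D,tL,U/t)$. Hence $\sigma(J)=-\sigma(J)$ and
$$\det(aD-bL-U)^2=(\det D)^2\prod_\mu(a^2-b\mu^2),$$
where $\mu$ runs over the eigenvalues of $J$ with multiplicity. Take $a=1-\zeta$ and $b=1-\gamma\zeta$. ∎

From now on the blocks are those of (1.3), unless stated otherwise. Write $w=(p,u,v)$ for the pressure and velocity components, and set $H=(S+S^T)/2$ and $K=(S-S^T)/2$. Then $\|w\|^2=2|p|^2+|u|^2+|v|^2$ and
$$Jw=\Big(\tfrac12(H_xp+H_yp+K_xu+K_yv),\ K_xp+H_xu,\ K_yp+H_yv\Big).\tag{2.2}$$
Since $K^T=-K$ and $I-H$ is positive definite,
$$\operatorname{Re}\langle(I-J)w,w\rangle\ge p^H(I-H_x)p+p^H(I-H_y)p\ge0.\tag{2.3}$$
Moreover, $J$ is self-adjoint for the indefinite form
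$$[w,w']=u'^Hu+v'^Hv-2p'^Hp.$$
This form satisfies $[w,w]=\|w\|^2-4|p|^2$ and $|[w,w']|\le\|w\|\|w'\|$.

Let $s_j$ ($1\le j\le n$) and $c_j$ ($0\le j\le n+1$) be the vectors with entries $\sqrt{2/(n+1)}\sin i\theta_j$ and $\sqrt{2/(n+1)}\cos i\theta_j$, $1\le i\le n$, except that $c_0$ and $c_{n+1}$ are divided by $\sqrt2$. The $s_j$ are orthonormal. The addition formulas and discrete cosine orthogonality give
$$Hs_j=\cos\theta_j\,s_j,\quad Ks_j=-\sin\theta_j\,c_j,\quad \sum_jc_jc_j^T=I,\quad\sum_j\cos\theta_j\,c_jc_j^T=H.\tag{2.4}$$

**Lemma 2.2.** *The numbers $\cos\theta_1,\dots,\cos\theta_n$ are eigenvalues of $J$. Hence $\rho(J)=\rho_n$ and $\rho(G)=\rho_n^2$.*

*Proof.* By (2.2) and (2.4), the nonzero vector $(0,\ s_j\otimes Ks_j,\ -Ks_j\otimes s_j)$ is an eigenvector for $\cos\theta_j$. Now apply Lemma 2.1. ∎

For $\mu\ne0$, the one-dimensional system
$$(\mu-H)p-Ku=g,\qquad(\mu-H)u-Kp=f\tag{2.5}$$
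is equivalent to $(\mu-S)(p+u)=g+f$ and $(\mu-S^T)(p-u)=g-f$. Its unique solution therefore has $p=V(\mu)g+Z(\mu)f$, where
$$V(\mu)=\tfrac12\big((\mu-S)^{-1}+(\mu-S^T)^{-1}\big),\qquad Z(\mu)=\tfrac12\big((\mu-S)^{-1}-(\mu-S^T)^{-1}\big).$$
The matrix $2\mu V(\mu)-I=[\mu^{-|i-j|}]$ is a Kac–Murdock–Szegő matrix. The form of its eigenvectors used below is classical; see [8] for complex parameters.

**Lemma 2.3.** (i) *If $V(\mu)$ has eigenvalues $\lambda$ and $-\lambda$, then $\mu\in\sigma(J)$.*

(ii) *Let $\mu\notin\{0,\pm1\}$ and $R_1,R_2\notin\{0,\pm1,\mu,1/\mu\}$, and put $\beta_l=(\mu-R_l)/(1-\mu R_l)$. Then $\mu\in\sigma(J)$ if*
$$\beta_1^{2n}=R_1^2,\qquad\beta_2^{2n}=R_2^2,\qquad R_1+R_1^{-1}+R_2+R_2^{-1}=4\mu.\tag{2.6}$$

*Proof.* (i) Let $g_1,g_2$ be eigenvectors for $\lambda,-\lambda$. Let $u_l$ be the second component of the solution of (2.5) with $g=g_l$ and $f=0$. By (2.2), the vector $(\lambda g_1\otimes g_2,\ u_1\otimes g_2,\ -g_1\otimes u_2)$ satisfies $Jw=\mu w$. It is nonzero because $(\lambda g_1,u_1)\ne0$.

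(ii) Drop the index $l$. The map $R\mapsto\beta$ is an involution, so $R=(\mu-\beta)/(1-\mu\beta)$ and $\beta\notin\{0,\pm1,\mu,1/\mu\}$. Put $\varepsilon=R\beta^{-n}=\pm1$ and
$$g_i=\beta^i+\varepsilon\beta^{n+1-i},\qquad a_i=\frac{\beta^i}{\mu-1/\beta}+\frac{\varepsilon\beta^{n+1-i}}{\mu-\beta}.$$
The vector $g=(g_i)_{i=1}^n$ is nonzero. We have $a_0=0$ and $\mu a_i-a_{i-1}=g_i$. Hence $(\mu-S)^{-1}g=(a_i)$ and, by reflection, $(\mu-S^T)^{-1}g=(\varepsilon a_{n+1-i})$. So $g$ is an eigenvector of $V(\mu)$ with eigenvalue
$$\frac12\Big(\frac1{\mu-\beta}+\frac1{\mu-1/\beta}\Big)=\frac{R+R^{-1}-2\mu}{2(1-\mu^2)}.$$
By (2.6), the two eigenvalues obtained in this way have sum zero. ∎

**Lemma 2.4.** *Every $w=(p,u,v)$ satisfies $|p|\le2n\|(I-J)w\|$.*

*Proof.* Let $Mw=(f_0,f_1,f_2)$, $V=V(1)$ and $Z=Z(1)$. Applying (2.5) in each direction gives $p=V_xg_1+Z_xf_1=V_yg_2+Z_yf_2$ with $g_1+g_2=f_0$. The matrix $V=\frac12(I+\mathbf 1\mathbf 1^T)$ is positive definite, and
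$$(V_x^{-1}+V_y^{-1})p=V_x^{-1}(V_xf_0+Z_xf_1)+V_y^{-1}Z_yf_2.$$
The matrices $V_x,V_y$ commute, and $V,Z$ have Euclidean operator norm at most $n$. Thus $|p|\le n(|f_0|+|f_1|+|f_2|)\le2n\|D^{-1}Mw\|$. ∎

## 3. Main results

We prove the lower bound first. It needs many well separated eigenvalues near each point of the unit circle.

**Lemma 3.1.** *There are absolute constants $0<\eta\le10^{-3}$ and $C_1$ with the following property. Let $0<a\le\pi/2$, and let $d_0,N_1,N_2$ be positive integers such that*
$$N_1\le d_0\le\eta\min\{na,\sqrt n\},\qquad\max\{N_1,\log(na/d_0)\}\le N_2\le na/100.$$
*Then there are $N=N_1N_2$ complex numbers $\alpha_l$ with $e^{i\alpha_l}\in\sigma(J)$ and*
$$|\alpha_l-a|\le\min\Big\{\frac a8,\frac{C_1N_2}n\Big\},\qquad\prod_{l'\ne l}|\alpha_l-\alpha_{l'}|\ge\Big(\frac{N_2}{12en}\Big)^{N-1}.$$

*Proof.* **Step 1: reduction to one equation.** Let $\mu$ range over a neighbourhood of the annulus $1/2\le|\mu|\le2$. For small $R$, the implicit function theorem gives an analytic solution $\chi(R,\mu)=O(R)$ of
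$$e^{-\chi}=1-4\mu R+R^2(1-e^\chi).$$
Then $R_1=R$ and $R_2=-Re^\chi$ satisfy the last equation of (2.6). Put
$$\Phi_l=\int_0^{R_l}\frac{dt}{(1-\mu t)(1-t/\mu)},\qquad\text{so that}\qquad\beta_l=\mu\exp\big((\mu-\mu^{-1})\Phi_l\big).$$
We have $\Phi_1-\Phi_2=2R+O(R^2)$ and $\Phi_1+\Phi_2=O(R^2)$. For small $\xi$ and $\epsilon$, the equation
$$\Phi_1-\Phi_2+\epsilon\chi=\xi$$
therefore has an analytic solution $R=\frac\xi2(1+O(|\xi|+|\epsilon|))$. For this solution write
$$\Phi_1+\Phi_2=\xi^2\psi(\xi,\epsilon,\mu),\qquad R^2e^\chi=\xi^2e^{2b(\xi,\epsilon,\mu)}.$$
By compactness there is an absolute $\eta_0>0$ such that, for $|\xi|,|\epsilon|\le\eta_0$ and $\mu$ in the annulus, $|R_l|<1/4$ and the functions $\psi,b$ are analytic and bounded together with their first two derivatives. By uniqueness of the implicit functions, $\psi$ is real at real arguments.

Now substitute
$$\mu=e^{i\alpha},\qquad\nu=n\sin\alpha,\qquad\epsilon=\frac1{2i\nu},\qquad\xi=\frac{\pi d}\nu,$$
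and define
$$\Theta(\alpha,d)=n\alpha+\nu\xi^2\psi+i\log\xi+ib.$$
Since $\beta_l^n=\exp(in\alpha+2i\nu\Phi_l)$, we obtain
$$(\beta_1/\beta_2)^n=-e^{2\pi id}R_1/R_2,\qquad(\beta_1\beta_2)^n=-e^{2i\Theta}R_1R_2.$$
By Lemma 2.3, $e^{i\alpha}\in\sigma(J)$ whenever $d$ is a positive integer and $\Theta(\alpha,d)\in\pi\mathbb Z$.

**Step 2: estimates for $\Theta$.** Put $\xi_0=d_0/(na)\le\eta$ and $\Lambda=\log(1/\xi_0)\ge1$. The constants $C$ below do not depend on $\eta$, which is taken sufficiently small.

Let $|\alpha-a|\le a/4$ and let $d\in[d_0,2d_0]$ be real. Then $\mu$ lies in the annulus, $\operatorname{Re}\nu\asymp|\nu|\asymp na$, and $|\epsilon|\le|\xi|\asymp\xi_0$. So $\Theta$ is defined, with the principal logarithm, and
$$|\Theta-n\alpha+i\Lambda|\le C(1+na\xi_0^2)\le C\eta na.$$
Cauchy's estimate gives
$$|\partial_\alpha\Theta-n|\le n/2\qquad\text{for }|\alpha-a|\le a/8.\tag{3.1}$$

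Let $\varphi$ be $\psi$ or $2\psi+\xi\partial_\xi\psi$. The number $\nu\xi^2\varphi=\pi^2d^2\varphi/\nu$ becomes real if we replace $\alpha$ by $\operatorname{Re}\alpha$ in $\nu$ and $\xi$, and replace $(\epsilon,\mu)$ by $(0,1)$. The path $e^{it\alpha}$, $0\le t\le1$, lies in the annulus and has length at most $Ca$. Using $d_0^2\le\eta^2n$, we get
$$|\operatorname{Im}(\nu\xi^2\varphi)|\le C\frac{d_0^2}{na}\Big(\frac{|\operatorname{Im}\alpha|}a+\frac1{na}+a\Big)\le C\xi_0^2n|\operatorname{Im}\alpha|+C\eta^2.\tag{3.2}$$
In particular,
$$|\operatorname{Im}\Theta-n\operatorname{Im}\alpha|\le\tfrac n2|\operatorname{Im}\alpha|+C\Lambda.\tag{3.3}$$

**Step 3: existence.** Take the $N_1$ integers $d=d_0+l\lfloor d_0/N_1\rfloor$, $0\le l<N_1$. For each of them take $N_2$ consecutive integers $j$, starting at $\lceil\operatorname{Re}\Theta(a,d)/\pi\rceil$. Since $\Lambda\le\log(na)$ and $na\ge1/\eta$, (3.3) gives
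$$|\pi j-\Theta(a,d)|\le\pi N_2+C\Lambda\le na/16.$$
By (3.1), the map $\alpha\mapsto\alpha-(\Theta(\alpha,d)-\pi j)/n$ is a contraction of the disc $|\alpha-a|\le a/8$ into itself. Its fixed point $\alpha_{jd}$ satisfies $\Theta(\alpha_{jd},d)=\pi j$ and
$$|\alpha_{jd}-a|\le\tfrac2n(\pi N_2+C\Lambda)\le C_1N_2/n.$$

**Step 4: separation.** Fix $\alpha=\alpha_{jd}$. By (3.3), $n|\operatorname{Im}\alpha|\le C\Lambda$. For real $t\in[d_0,2d_0]$, (3.2) now gives
$$t\,\partial_t\operatorname{Im}\Theta(\alpha,t)=1+\operatorname{Re}(\xi\partial_\xi b)+\operatorname{Im}\big(\nu\xi^2(2\psi+\xi\partial_\xi\psi)\big)\ge1-C(\xi_0+\xi_0^2\Lambda+\eta^2)\ge\tfrac12.$$
Hence every other chosen value $d'$ satisfies
$$|\operatorname{Im}\Theta(\alpha,d')|\ge\frac{|d-d'|}{4d_0}\ge\frac1{8N_1}.$$
By (3.1), $|\alpha-\alpha_{j'd'}|\ge\frac2{3n}|\Theta(\alpha,d')-\pi j'|$.

For any complex number, the $l$th nearest point of $\pi\mathbb Z$ is at distance at least $l-1$. Thus $\prod_{j'}|\Theta(\alpha,d')-\pi j'|\ge(N_2-1)!/(8N_1)$ when $d'\ne d$. When $d'=d$, the product over $j'\ne j$ is at least $(N_2-1)!$. The product in the statement is therefore at least
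$$\Big(\frac2{3n}\Big)^{N-1}(8N_1)^{1-N_1}\big((N_2-1)!\big)^{N_1}.$$
The inequalities $(N_2-1)!\ge(N_2/e)^{N_2-1}$ and $8N_1N_2\le8^{N_2}$ complete the proof. ∎

The next lemma resembles the Coppersmith–Rivlin inequality for equidistant points [4].

**Lemma 3.2.** *Let $n$ exceed a suitable absolute constant, and let $\kappa$ be an integer with $1\le\kappa\le n^{1/3}$. Suppose that $\deg q\le\kappa n$ and $|q|\le1$ on $\sigma(J)$. Then*
$$f(z)=q(z)\Big(\frac{1+z^2}2\Big)^{\kappa n}$$
*satisfies $|f(z)|\le e^{C\kappa^2}$ for $|z|\le1$.*

*Proof.* Put $F(\alpha)=f(e^{i\alpha})$, and let $\mathcal M=|F(\alpha_0)|$ be the maximum of $|F|$ on $\mathbb R$. Since $\sigma(J)$ is symmetric about both axes, we may assume $0\le\alpha_0\le\pi/2$. As $\deg f\le3\kappa n$, we have $|F(\alpha)|\le\mathcal Me^{3\kappa n|\operatorname{Im}\alpha|}$.

Let $C_2=C_1+1/\eta$. For large $n$, Lemma 3.1 applies with
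$$N_1=\lceil12C_2\rceil\kappa,\qquad a=\max\{\alpha_0,N_1/(\eta n)\},$$
$$d_0=\lfloor\eta\min\{na,\sqrt n\}\rfloor,\qquad N_2=\max\{N_1,\lceil\log(na/d_0)\rceil\}.$$
Its $N=N_1N_2$ points lie within $r=C_2N_2/n$ of $\alpha_0$.

Interpolate $F$ at these points by a polynomial in $\alpha$ of degree less than $N$. Hermite's remainder formula on the circle $|\alpha-\alpha_0|=4r$ bounds the error at $\alpha_0$ by
$$\mathcal Me^{12\kappa nr}3^{-N}\le(e/3)^N\mathcal M.$$
Lagrange's formula then gives
$$(1-e/3)\mathcal M\le N(12eC_2)^{N-1}\max_l|F(\alpha_l)|.$$

For $\mu=e^{i\alpha_l}$ we have $|\mu|<1$, and so $|1+\mu^2|^2\le4-|1-\mu^2|^2\le4-ca^2$. Thus $|F(\alpha_l)|\le e^{-c\kappa na^2}$. Also $na/d_0\le(2/\eta)\max\{1,a\sqrt n\}$, so $N\le C\kappa(\kappa+a\sqrt n)$. Consequently
$$\log\mathcal M\le C\kappa^2+\kappa\big(Ca\sqrt n-cna^2\big)\le C\kappa^2.\qquad∎$$

**Theorem 3.3.** *Let $M$ be given by (1.2)–(1.3), and let $T=J$ or $T=G$. Then, for all $m\ge1$,*
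$$\mathcal E_m(T)\ge1-C\Big(\frac m{n^2}+\frac{m^3}{n^4}\Big).$$

*Proof.* We first show that, for all positive integers $\kappa$,
$$\mathcal E_{\kappa n}(J)\ge1-C\kappa^3/n.\tag{3.4}$$
After enlarging $C$, we may assume that $n$ is large and $\kappa\le n^{1/3}$. Take $q$ and $f$ as in Lemma 3.2. We use a local form of the argument of Ehlich and Zeller [6]. Put
$$\ell=\sqrt{\kappa/n},\qquad\phi(\theta)=f(\cos\theta)(\cos\theta)^{C_3\kappa n}.$$
Since $\cos\theta\le e^{-\theta^2/2}$ on $[-\pi/2,\pi/2]$, Lemma 3.2 lets us fix the integer $C_3$ so that $|\phi(\theta)|\le1$ for real $\ell\le|\theta|\le\pi/2$. For complex $|\theta|\le4\ell$ we have $|\cos\theta|\le e^{8\ell^2}$. As $\phi$ has degree at most $(3+C_3)\kappa n$ in $\cos\theta$, it follows that $|\phi(\theta)|\le e^{C\kappa^2}$ there.

Let $\mathcal M\ge|q(1)|$ be the maximum of $|\phi|$ on $[-\pi/2,\pi/2]$. Suppose $\mathcal M>1$. After multiplying $q$ by a number of modulus one, $\phi(\theta_*)=\mathcal M$ for some real $|\theta_*|<\ell$.

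Apply the two-constants theorem [14] in the upper and lower half-discs of radius $4\ell$. For $|\theta|\le3\ell$, the harmonic measure of the semicircle is at most $C|\operatorname{Im}\theta|/\ell$. Hence
$$|\phi(\theta)|\le\mathcal M\exp(C\kappa^2|\operatorname{Im}\theta|/\ell)\qquad(|\theta|\le3\ell).$$
Cauchy's estimate on discs of radius $\ell/\kappa^2$ gives $|\phi''|\le C\mathcal M\kappa^4/\ell^2$ on $[-2\ell,2\ell]$.

Some point $\pm\theta_j$ with $1\le j\le n$ lies within $\pi/(n+1)\le\ell$ of $\theta_*$, and $|\phi|\le1$ there by Lemma 2.2. Since $\operatorname{Re}\phi'(\theta_*)=0$, Taylor's formula yields
$$1\ge\mathcal M\Big(1-\frac{C\kappa^4}{\ell^2n^2}\Big)=\mathcal M\Big(1-\frac{C\kappa^3}n\Big).$$
Thus $|q(1)|(1-C\kappa^3/n)\le1$. This also holds when $\mathcal M\le1$, and (3.4) follows by scaling $q$.

For $m\ge n$, use (3.4) with $\kappa=\lceil m/n\rceil$. For $m<n$, taking powers of a polynomial gives $\mathcal E_m(J)^{\lfloor n/m\rfloor}\ge\mathcal E_n(J)\ge1-C/n$, and hence $\mathcal E_m(J)\ge1-Cm/n^2$. Finally, $\mathcal E_m(G)\ge\mathcal E_{2m}(J)$ by Lemma 2.1. ∎

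For the upper bound we must show that there are few nonreal eigenvalues near $1$. The idea of testing the sign of an indefinite form on approximate eigenvectors comes from the theory of locally definite operators [12].

**Lemma 3.4.** *There is an absolute constant $t_0\in(0,1)$ with the following property. For $0<t\le t_0$ there is a matrix $P_t$ with $\|P_t\|\le Ct$ and $\operatorname{rank}P_t\le Cn^2t^2$ such that $X_t=I-J+P_t$ satisfies*
$$\|X_tw\|\le2t\|w\|\ \Longrightarrow\ [w,w]\ge\tfrac12\|w\|^2,\tag{3.5}$$
$$\|(X_t-s)^{-1}\|\le2/|\operatorname{Im}s|\qquad(|s|\le t,\ s\notin\mathbb R).\tag{3.6}$$

*Proof.* For (3.5), it suffices to show that $\|w\|=1$ and $\|X_tw\|\le2t$ imply $|p|\le1/4$. If $t\le1/(16n)$, this follows from Lemma 2.4 with $P_t=0$.

Let $t>1/(16n)$. Put $\delta=1/52$ and $t_0=\delta^2(1-\cos\delta)/2$. Let $Q$ be the orthogonal projection onto the span of the $c_j$ with $\theta_j<t/\delta$. Its rank is at most $Cnt$. Define
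$$P_tw=t\delta^{-2}\big((Q\otimes Q)p,\,0,\,0\big).$$
From $\operatorname{Re}\langle X_tw,w\rangle\le2t$ and (2.3) we obtain
$$|(Q\otimes Q)p|\le\delta,\qquad p^H(I-H_x)p\le2t.$$
Let $\hat p_j=(c_j^T\otimes I)p$. By (2.4), the second inequality gives $\sum_{\theta_j>\delta}|\hat p_j|^2\le\delta^2$.

The second component of $X_tw$ is $f=(I-H_x)u-K_xp$, and $|f|\le2t$. Put $\hat u_j=(s_j^T\otimes I)u$ and $\hat f_j=(s_j^T\otimes I)f$. By (2.4),
$$\sin\theta_j\,\hat p_j=(1-\cos\theta_j)\hat u_j-\hat f_j.$$
For $t/\delta\le\theta_j\le\delta$ this implies $|\hat p_j|\le\delta|\hat u_j|+(2\delta/t)|\hat f_j|$. The sum of $|\hat p_j|^2$ over this range is therefore at most $(5\delta)^2$.

Since $\sum_jc_jc_j^T=I$, we conclude that $|(I-Q_x)p|\le6\delta$. In the same way $|(I-Q_y)p|\le6\delta$. Hence $|p|\le13\delta=1/4$, which proves (3.5).

For (3.6), let $\|w\|=1$. Either $\|(X_t-s)w\|\ge t\ge|\operatorname{Im}s|$, or (3.5) applies. In the second case, since $[X_tw,w]$ is real,
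$$\tfrac12|\operatorname{Im}s|\le|\operatorname{Im}[(X_t-s)w,w]|\le\|(X_t-s)w\|.\qquad∎$$

**Lemma 3.5.** *List the nonreal eigenvalues $z_1,z_2,\dots$ of $J$, with algebraic multiplicity, in order of increasing distance from $1$. Then $|1-z_l|\ge c\sqrt l/n$. The same holds for the distinct nonreal eigenvalues of $G$.*

*Proof.* Since $J$ is real, it suffices to list only the eigenvalues in the upper half-plane. By Schur's theorem, the first $l$ of them are the eigenvalues of the restriction $Y$ of $J$ to an $l$-dimensional invariant subspace $\mathcal N$. The Gram matrix $\Gamma$ of $[\cdot,\cdot]$ on $\mathcal N$ satisfies $\Gamma Y=Y^H\Gamma$. The spectra of $Y$ and $Y^H$ are disjoint, so $\Gamma=0$.

Let $0<\sigma_1\le\dots\le\sigma_l$ be the singular values of $I-Y$ for the norm $\|\cdot\|$. Suppose $t=\sigma_j/2\le t_0$. On some $j$-dimensional subspace of $\mathcal N$ we have $\|(I-J)w\|\le2t\|w\|$ and $[w,w]=0$. By (3.5), this subspace meets $\ker P_t$ only in $0$. Hence $j\le Cn^2\sigma_j^2$. This also holds when $\sigma_j>2t_0$, because $j\le3n^2$. Therefore
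$$|1-z_l|^l\ge|\det(I-Y)|=\prod_j\sigma_j\ge(c/n)^l\sqrt{l!},$$
which proves the first assertion.

Each nonreal eigenvalue of $G$ is $\mu^2$ for a nonreal $\mu\in\sigma(J)$ with $\operatorname{Re}\mu>0$, and then $|1-\mu^2|\ge|1-\mu|$. This gives the second assertion. ∎

We now set up the accelerating polynomial. As in [2], one of its factors annihilates a group of outlying eigenvalues. Let $T\in\{J,G\}$, let $h$ be an integer with $32/t_0\le h\le n$, and put $\ell=4/h$. Define
$$\varpi(z)=\prod_{|1-z_l|\le8\ell}\frac{z-z_l}{1-z_l},$$
where the $z_l$ are the eigenvalues of $T$ listed in Lemma 3.5. By that lemma, there is an integer $N\asymp n^2/h^2$ such that $\varpi$ has at most $N$ factors, and over these factors $\sum|1-z_l|^{-1}\le Cn\sqrt N\le ChN$. The arithmetic–geometric mean inequality gives
$$|\varpi(z)|\le(1+Ch|1-z|)^N\qquad(z\in\mathbb C).\tag{3.7}$$

Put $\rho'=(1+\rho_n)/2$ and write $s=1-z$. We cover the disc $|z|\le\rho'$ by three closed subsets:

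- $\mathcal F$, where $|s|\ge\ell$;
- $\mathcal V$, where $|s|\le\ell$ and $|\operatorname{Im}s|\le\frac12|s|^{3/2}\ell^{-1/2}$;
- $\mathcal W$, where $|s|\le\ell$ and $|\operatorname{Im}s|\ge\frac12|s|^{3/2}\ell^{-1/2}$.

The set $\mathcal W$ contains no real point, so $\varpi$ vanishes at every eigenvalue of $T$ in $\mathcal W$.

**Lemma 3.6.** *For $T=J$, the function $\varpi(z)(z-J)^{-1}$ extends analytically to a neighbourhood of $\mathcal W$, and*
$$\|\varpi(z)(z-J)^{-1}\|\le Cn^3e^{C_4Nh|s|}\qquad(z\in\mathcal W).$$

*Proof.* The factor $\varpi$ removes all nonreal poles with $|1-z|\le8\ell$. By symmetry assume $y=\operatorname{Im}s>0$. Put $\tau=|s|$, $t=8\tau$ and $r_t=\operatorname{rank}P_t\le Cn^2\tau^2$.

Let $\mathcal B$ be the closed disc with centre $s_*=\operatorname{Re}s+i(y/2+3\tau)$ and radius $3\tau$. Its points $s'$ satisfy $|s'|\le t$ and $\operatorname{Im}s'\ge y/2$. It contains $s$, at distance $y/2$ from the boundary. It also contains $s_0=s_*-2\tau$, and $\operatorname{Re}s_0\le-\tau$.

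For $s'\in\mathcal B$ put $Y=(X_t-s')^{-1}P_t$ and $\Delta(s')=\det(I-Y)$. Then $I-J-s'=(X_t-s')(I-Y)$. By (3.6), $1+\|Y\|\le\Lambda:=C\tau/y$. At most $r_t$ singular values of $I-Y$ exceed $1$. Hence
$$|\Delta(s')|\le\Lambda^{r_t},\qquad|\Delta(s')|\,\|(I-J-s')^{-1}\|\le\frac4y\Lambda^{r_t}.\tag{3.8}$$
By (2.3), $\|(I-J-s_0)^{-1}\|\le1/\tau$. Therefore
$$|\Delta(s_0)|^{-1}=|\det(I+(I-J-s_0)^{-1}P_t)|\le C^{r_t}.$$

The function $\Psi=\log(\Lambda^{r_t}/|\Delta|)$ is nonnegative and superharmonic on $\mathcal B$. Let $\tilde\Psi$ be the Poisson integral of its boundary values. Then $\tilde\Psi(s_0)\le\Psi(s_0)\le Cr_t\tau/y$. Harnack's inequality and $(\tau/y)^2\le4\ell/\tau$ give
$$\tilde\Psi(s)\le C\frac\tau y\tilde\Psi(s_0)\le Cn^2\ell\tau\le CNh\tau.$$

The function $\log\|\varpi(1-s')(I-J-s')^{-1}\|$ is subharmonic near $\mathcal B$. By (3.7) and (3.8), it is at most $CNh\tau+\log(4/y)+\Psi$ on $\partial\mathcal B$. Its value at $s$ is thus at most $CNh\tau+\log(4/y)$. Finally, $\tau\ge1-\rho'\ge cn^{-2}$, so $y\ge cn^{-3}$. ∎

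**Theorem 3.7.** *Let $M$ be given by (1.2)–(1.3). There is an absolute constant $C_0$ such that, for $T=J$ or $T=G$,*
$$\mathcal E_m(T)\le1/\cosh(cm^{3/2}/n^2)\qquad(m\ge C_0n).\tag{3.9}$$
*Moreover, for all $m\ge1$,*
$$\min_{q\in\mathcal P_m}\|q(J)\|\le Cn^3\exp(-cm^{3/2}/n^2).\tag{3.10}$$

*Proof.* Let $g(z)=(1+z+\dots+z^{h-1})/h$. On $\mathcal V$ we have $\operatorname{Re}s\ge\frac{\sqrt3}2|s|$, so $|z|^2\le1-|s|$. Since $h|s|\le4$, there is an absolute $b_0\in(0,1]$ such that
$$|g(z)|\le g(|z|)\le1-b_0h|s|\qquad(z\in\mathcal V).\tag{3.11}$$
Put $r=1-\frac12b_0h(1-\rho')$. Then $r\ge1/2$ and $1-r\asymp h/n^2$. With the Chebyshev polynomial $\mathcal T_N$ and an integer $C_5$ to be fixed, define
$$q_0=g^{C_5N}\,\mathcal T_N(g/r),\qquad q=\varpi q_0/\mathcal T_N(1/r).$$
Then $q(1)=1$.

On $\mathcal V$ we have $|s|\ge1-\rho'$, so (3.11) gives $1-|g|/r\ge\frac12b_0h|s|$. Also $|\operatorname{Im}g|\le h|\operatorname{Im}s|$, because $|g'|\le h$ in the unit disc. Write $g/r=\cos(a+ib)$ with $a,b$ real. Then $\sin^2a\ge1-|g|/r$ and $|\sin a\sinh b|=|\operatorname{Im}g|/r$. By the definition of $\mathcal V$, these imply $|b|\le Ch|s|$. Hence
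$$|\mathcal T_N(g/r)|\le e^{CNh|s|}\qquad\text{on }\mathcal V.$$

On $\mathcal F$ we have $|g|\le2/(h|s|)\le1/2$. Thus $|\mathcal T_N(g/r)|\le3^N$ and, by (3.7), $|\varpi g^N|\le C^N$.

By these bounds, (3.7) and (3.11), we can fix an absolute $C_5$ so large that
$$|\varpi q_0|\le1\ \text{ on }\mathcal F\cup\mathcal V,\qquad|q_0|\le e^{-C_4Nh|s|}\ \text{ on }\mathcal V\cup(\mathcal F\cap\mathcal W).\tag{3.12}$$
Here we used that $h|s|=4$ on $\mathcal F\cap\mathcal W$. The first inequality gives $\rho(q(T))\le1/\mathcal T_N(1/r)$.

For $T=J$, Cauchy's formula on $|z|=\rho'$ and Lemma 3.6 give
$$q(J)=\frac1{2\pi i}\int_{\partial(\mathcal F\cup\mathcal V)}q(z)(z-J)^{-1}\,dz.$$
The contour has length at most $C$, and each of its points lies on $|z|=\rho'$ or in $\mathcal W$. In the first case, $\|(z-J)^{-1}\|\le1/(\rho'-\rho_n)\le Cn^2$ by Lemma 2.1, and we use the first inequality of (3.12). In the second case we use Lemma 3.6 and the second inequality. It follows that
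$$\|q(J)\|\le Cn^3/\mathcal T_N(1/r).$$

Choose $C_0\ge96/t_0$ so that $\deg q\le C_0n^2/h$ always holds. For $C_0n\le m\le3n^2$, take $h=\lceil C_0n^2/m\rceil$. Then $32/t_0\le h\le n$, $q\in\mathcal P_m$, and
$$\mathcal T_N(1/r)\ge\cosh(cN\sqrt h/n)\ge\cosh(cm^{3/2}/n^2).$$
This proves both assertions in this range. For $m>3n^2$ use the normalized characteristic polynomial. For $m<C_0n$, (3.10) holds with $q=1$. ∎

**Corollary 3.8.** *Let $M$ be given by (1.2)–(1.3), and let $T=J$ or $T=G$. Uniformly in $n\ge2$ and $m\ge1$,*
$$1-\mathcal E_m(T)\asymp\min\Big\{1,\ \frac m{n^2}+\frac{m^3}{n^4}\Big\}.$$
*The least $m$ with $\mathcal E_m(T)\le1/2$ is of order $n^{4/3}$.*

*Proof.* For $m\ge C_0n$, combine Theorem 3.3 with (3.9). For $m<C_0n$, combine it with $\mathcal E_m(T)\le\rho_n^m$. The last assertion follows from Theorem 3.3 and (3.9). ∎

## 4. Applications to BAOR, parallel multisplitting and Krylov methods

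Let $\Pi_1,\Pi_2$ be the coordinate projections onto the grid points with $i+j$ even and odd, respectively. We call (1.4) a *red–black multisplitting step* if every $L_s$ belongs to $\{0,\ \Pi_1(L+U),\ \Pi_2(L+U)\}$ and every $E_s$ is a linear combination of $\Pi_1$ and $\Pi_2$.

**Theorem 4.1.** *Let $M$ be given by (1.2)–(1.3). There is an absolute $c_*>0$ such that the following hold for $1\le m\le c_*n^{4/3}$.*

(i) *$\mathcal E_m(\mathcal L(\gamma,\omega))\ge1/4$ for all $\gamma,\omega$.*

(ii) *Every product of $m$ red–black multisplitting steps has spectral radius at least $1/4$. The number of splittings, the weights and all parameters may change from step to step.*

*Proof.* By Theorem 3.3, choose $c_*$ so that $\mathcal E_{4m+1}(J)>9/16$. Let $\varrho$ be the spectral radius to be bounded. In each case we construct $\tilde q\in\mathcal P_{4m+1}$ with $|\tilde q|\le2\varrho+\varrho^2$ on $\sigma(J)$. This forces $\varrho\ge1/4$.

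(i) Let $\varrho=\rho(q(\mathcal L(\gamma,\omega)))$ with $q\in\mathcal P_m$. The roots $\zeta_\pm$ of (2.1) have sum $2-\gamma\mu^2$ and product $1-\mu^2$. Hence the symmetric expression
$$\tilde q(\mu)=1-\big(1-q(1-\omega\zeta_+)\big)\big(1-q(1-\omega\zeta_-)\big)$$
is a polynomial of degree at most $m$ in $\mu^2$. At $\mu=1$ one root is $0$, so $\tilde q(1)=1$. The bound on $\sigma(J)$ follows from Lemma 2.1.

(ii) We have $J\Pi_1=\Pi_2J$ and $(\Pi_lJ)^2=0$. For $L_s=\Pi_l(L+U)$ it follows that
$$(D-\gamma_sL_s)^{-1}M=(I+\gamma_s\Pi_lJ)(I-J).$$
So the product has the form $I-Y(I-J)$, where $Y$ is a noncommutative polynomial in $\Pi_1,\Pi_2,J$ of degree at most $2m-1$ in $J$. Let $X(\mu)$ be the $2\times2$ matrix obtained from this expression by substituting
$$\Pi_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\Pi_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}0&\mu\\ \mu&0\end{bmatrix}.$$
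Then $\det(I-X(1))=0$. If $w$ is an eigenvector of $J$ for $\mu\ne0$, the vectors $\Pi_1w,\Pi_2w$ span an invariant plane on which the product acts as $X(\mu)$. Thus $\tilde q(\mu)=\mu\big(1-\det(I-X(\mu))\big)$ has the required properties. ∎

A Krylov method chooses its polynomial according to the initial vector. The next result covers this dependence.

**Corollary 4.2.** *Let $M$ be given by (1.2)–(1.3).*

(i) *Fix $\gamma,\omega$, and let $e$ be a standard Gaussian vector in $\mathbb R^{3n^2}$. With probability at least $1-C/n$,*
$$|q(\mathcal L(\gamma,\omega))e|\ge n^{-4}|e|\qquad\text{for all }q\in\mathcal P_m,\ m\le c_*n^{4/3}.$$

(ii) *In exact arithmetic, unrestarted GMRES for $D^{-1}Mw=D^{-1}b$ reduces every initial residual by a factor $\varepsilon\in(0,1)$ within $Cn^{4/3}\log^{2/3}(n/\varepsilon)$ steps.*

*Proof.* Choose a left eigenvector $y_\lambda$ with $|y_\lambda|=1$ for each of the at most $3n^2$ eigenvalues of $\mathcal L(\gamma,\omega)$. Each event $|y_\lambda^He|<8n^{-3}$ has probability at most $Cn^{-3}$, and $|e|>2n$ has probability at most $Cn^{-2}$. Outside these events, Theorem 4.1 gives
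$$|q(\mathcal L(\gamma,\omega))e|\ge\max_\lambda|q(\lambda)|\,|y_\lambda^He|\ge2n^{-3}\ge n^{-4}|e|.$$
Part (ii) follows from (3.10), the minimal residual property, and $|w|\le\|w\|\le\sqrt2|w|$. ∎

For constant parameters even the exponent $4/3$ is out of reach. The next proof uses the classical analysis of (2.1) for complex $\mu$; see [11, 18]. The additional input is that the eigenvalues of one physical example approach the whole unit circle.

**Theorem 4.3.** (i) *The BAOR method converges for every matrix (1.2), with all $k$ and $n$, if and only if*
$$|\gamma|<\sqrt2,\qquad0<\omega\le\frac{2-\gamma^2}{2-\gamma}.\tag{4.1}$$
*For every other real pair it fails to converge for the blocks (1.3) and all sufficiently large $n$.*

(ii) *For the blocks (1.3),*
$$\lim_{n\to\infty}\ \sup_{\gamma,\omega\in\mathbb R}\frac{1-\rho(\mathcal L(\gamma,\omega))}{1-\rho(G)}=1.$$

*Proof.* Assume (4.1). Then $0<\omega<2$, so
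$$\phi(\lambda)=\frac{\omega(\gamma\lambda+\omega-\gamma)}{(\lambda+\omega-1)^2}$$
is analytic for $|\lambda|\ge1$ and vanishes at infinity. For $|\lambda|=1$ and $t=|\lambda-1|^2$,
$$|\lambda+\omega-1|^4-\omega^2|\gamma\lambda+\omega-\gamma|^2=t\omega^2\big(2-\gamma^2-\omega(2-\gamma)\big)+t^2(1-\omega)^2\ge0.$$
Hence $|\phi|\le1$ for $|\lambda|\ge1$. By (2.1), an eigenvalue $\lambda$ of $\mathcal L(\gamma,\omega)$ in this region would satisfy $\mu^2\phi(\lambda)=1$ with $|\mu|<1$. This is impossible, which proves sufficiency.

Now take the blocks (1.3). Apply Lemma 3.1 with $a$ fixed, $d_0=N_1=1$ and $N_2=\lceil\log(na)\rceil$. Together with Lemma 2.2 and symmetry, it shows that the distance from any point of the unit circle to $\sigma(J)$ tends to $0$.

Suppose $\rho(\mathcal L(\gamma_n,\omega_n))<1$ for infinitely many $n$. Then every root of (2.1) satisfies $2\omega_n\operatorname{Re}\zeta>\omega_n^2|\zeta|^2$. Summing over the two roots gives $\omega_n(2-\gamma_n\operatorname{Re}\mu^2)>0$. Since $\mu^2$ approaches both $1$ and $-1$, we have $\omega_n>0$ for large $n$ and $\limsup|\gamma_n|\le2$. The product of the roots gives $\omega_n^2|1-\mu^2|<4$, so $\omega_n$ is bounded.

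Pass to a subsequence with $(\gamma_n,\omega_n)\to(\gamma,\omega)$. By continuity, both roots of (2.1) satisfy
$$2\operatorname{Re}\zeta\ge\omega|\zeta|^2\ge0\qquad\text{whenever }\mu^2=e^{it},\ t\in\mathbb R.$$
If $\gamma=2$, the roots are $\pm\sqrt{it}+O(t)$ as $t\to0$, and one has negative real part. Thus $\gamma<2$, and the root near $0$ is
$$\zeta=-\frac{it}{2-\gamma}+\frac{(2-\gamma^2)t^2}{2(2-\gamma)^3}+O(t^3).$$
Letting $t\to0$ gives $\omega\le(2-\gamma^2)/(2-\gamma)$. Applied to constant sequences, this completes the proof of (i).

For $\mu=\rho_n$ and $\gamma=\gamma_n$, the small root $\zeta_n$ is asymptotic to $(1-\rho_n^2)/(2-\gamma)$. Also $1-\rho(\mathcal L(\gamma_n,\omega_n))\le\omega_n|\zeta_n|$. Along the subsequence, the upper limit of the ratio in (ii) is therefore at most
$$\frac\omega{2-\gamma}\le\frac{2-\gamma^2}{(2-\gamma)^2}=1-2\Big(\frac{1-\gamma}{2-\gamma}\Big)^2\le1.$$
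Every sequence of parameters with positive ratios has such a subsequence, and the pair $(1,1)$ gives the ratio $1$. This proves (ii). ∎

## 5. Examples

**Example 5.1.** Take the blocks (1.3) with $n=3$, and put $z=1/\mu$. Then
$$2\mu V(\mu)=\begin{bmatrix}2&z&z^2\\z&2&z\\z^2&z&2\end{bmatrix}$$
has characteristic polynomial $(\lambda-2+z^2)(\lambda^2-(4+z^2)\lambda+4)$. For $z^2=-4$ it has the eigenvalues $\pm2i$, so $\pm i/2\in\sigma(J)$ by Lemma 2.3. By (2.1), the block SOR matrix $\mathcal L(3/2,3/2)$ has the eigenvalue $-(25+\sqrt{369})/32\approx-1.38$. Theorem 4.3 shows that every fixed $\gamma=\omega>1$ fails on large grids.

**Example 5.2.** Table 5.5 of [19] tests, on an elliptic problem, two pairs outside the range $0\le\gamma\le\omega\le1$. The pair $(0.7,1.1)$ satisfies (4.1), so the BAOR method with this pair converges for every matrix (1.2). The pair $(1.1,1)$ does not, and it fails for (1.3) on all large grids. The largest $\omega$ allowed by (4.1) is $4-2\sqrt2$, attained at $\gamma=2-\sqrt2$.

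**Example 5.3.** The five-point Laplacian is (1.2) with $k=1$ and $A^\pm=B^\pm=1$. Table 5.1 compares it with (1.3). The middle column is classical [16, 18].

**Table 5.1.** Number of steps needed for a spectral radius of at most $1/2$.

| Method | Laplacian | Euler equations at rest |
|---|---|---|
| Block Jacobi or Gauss–Seidel | $\Theta(n^2)$ | $\Theta(n^2)$ |
| BAOR with the best constant parameters | $O(n)$ | $\Theta(n^2)$ |
| Block Jacobi with the best extrapolation cycle | $O(n)$ | $\Theta(n^{4/3})$ |

**Example 5.4.** For a flow with velocity $(\bar u,\bar v)$, replace $A,B$ by $A+\bar uI$, $B+\bar vI$ and take their positive and negative parts. Fix $n$ and $m$ such that $\mathcal E_m(J)>1/2$ at rest. Then $J$ has at least $m+1$ distinct eigenvalues, so the minimizing polynomials stay bounded as $(\bar u,\bar v)\to0$. By continuity of the spectrum, $\mathcal E_m(J)>1/2$ for all sufficiently small velocities. Thus no cycle length $o(n^{4/3})$ suffices uniformly over subsonic flows, even if the state of rest is excluded.

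## 6. Conclusions

For the upwind Euler matrix at rest, we have determined what the relaxation and extrapolation parameters can achieve. Constant parameters are asymptotically no better than the block Gauss–Seidel method. Extrapolation cycles of length $O(n)$ improve the convergence rate of the block Jacobi and block Gauss–Seidel methods by at most a constant factor. Longer cycles reduce the number of steps from order $n^2$ to order $n^{4/3}$, and no further. The same lower bound holds for extrapolated BAOR methods and red–black multisplittings.

These bounds concern splittings with the pointwise block diagonal $D$. They do not cover line splittings, general overlapping multisplittings or multigrid. We also do not determine the optimal cycle length at a fixed nonzero Mach number.

## References

[1] B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001), 300–329.

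[2] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley and C. D. Meyer, GMRES and the minimal polynomial, *BIT* 36 (1996), 664–675.

[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

[4] D. Coppersmith and T. J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* 23 (1992), 970–983.

[5] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[6] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.* 86 (1964), 41–44.

[7] L. Elsner and V. Mehrmann, Convergence of block iterative methods for linear systems arising in the numerical solution of Euler equations, *Numer. Math.* 59 (1991), 541–559.

[8] G. Fikioris, Spectral properties of Kac–Murdock–Szegő matrices with a complex parameter, arXiv:1804.08140, 2018.

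[9] A. Hadjidimos, Accelerated overrelaxation method, *Math. Comp.* 32 (1978), 149–157.

[10] A. Hadjidimos and N. S. Stylianopoulos, Optimal semi-iterative methods for complex SOR with results from potential theory, *Numer. Math.* 103 (2006), 591–610.

[11] B. Kredell, On complex successive overrelaxation, *BIT* 2 (1962), 143–152.

[12] H. Langer, A. Markus and V. Matsaev, Locally definite operators in indefinite inner product spaces, *Math. Ann.* 308 (1997), 405–424.

[13] R. Nabben, On a class of matrices which arise in the numerical solution of Euler equations, *Numer. Math.* 63 (1992), 411–431.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] A. Reusken, Convergence analysis of the Gauss–Seidel preconditioner for discretized one dimensional Euler equations, *SIAM J. Numer. Anal.* 41 (2003), 1388–1405.

[16] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, 1962.

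[17] A. Wathen, B. Fischer and D. Silvester, The convergence rate of the minimal residual method for the Stokes problem, *Numer. Math.* 71 (1995), 121–134.

[18] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.

[19] C.-Y. Zhang, S. Luo and Z. Xu, On parallel multisplitting block iterative methods for linear systems arising in the numerical solution of Euler equations, *J. Comput. Appl. Math.* 279 (2015), 249–260.
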